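# A Mesh-Independent Interior-Point Method for Kernel-Based Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-based estimator of optimal transport (OT) is computed from a semidefinite program with one variable for each of $n$ filling points. Interior-point methods are known to solve it in $\tilde O(\sqrt n)$ Newton steps, and this growth has motivated the search for other solvers. We show that, for the Sobolev kernels on which the statistical theory rests, the number of steps need not depend on $n$. Let $d$ be the dimension, $m$ the smoothness and $\lambda_1$ the trace penalty. On the relevant part of the feasible set, the usual log-determinant barrier has parameter $O(\lambda_1^{-d/m})$ for any number and placement of the filling points, and no barrier does better in general. For smooth transport problems with standard tuning, we give a continuation method that needs $O(\lambda_1^{-d/(4m-2d)}\log(2/\epsilon))$ steps, and we prove that this exponent is optimal for short-step methods started at the origin. For $\lambda_1\approx n^{-1/2}$, the step count falls from $\tilde O(n^{1/2})$ to less than $\tilde O(n^{1/12})$. We also bound the rank of every optimal matrix independently of $n$.

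## 1 Introduction

Estimating optimal transport (OT) from samples is hard in high dimension unless the measures are smooth. Vacher et al. (2021) showed how to exploit smoothness in polynomial time. They write the slack in the Kantorovich constraint as a sum of squares in a Sobolev space, and enforce this identity at $n$ *filling points*. The resulting estimator converges at a nearly parametric rate.

**The cost of kernel-based OT.** The estimator minimizes a convex quadratic under an $n\times n$ matrix inequality. The short-step interior-point method (SSIPM) solves this problem in $\tilde O(\sqrt n)$ steps of cost $O(n^3)$. To avoid that cost, Muzellec et al. (2021) relax the problem. Lin, Cuturi and Jordan (2023) keep the problem, identify the growth of the iteration count with $n$ as the obstacle, and propose a semismooth Newton (SSN) method. Their method has a global rate $O(1/\sqrt k)$ with unspecified dependence on the problem, and a local quadratic rate under a nonsingularity hypothesis.

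**Does the count have to grow?** The factor $\sqrt n$ comes from the barrier $-\log\det$, whose parameter on the whole cone of $n\times n$ positive definite matrices is $n$. Kernel-based OT uses only a thin slice of that cone, and the slice discretizes a fixed infinite-dimensional set. We therefore ask what the parameter of the barrier is *on this slice*, and how many Newton steps the problem really requires.

The answer does not follow from the decay of kernel eigenvalues. The slack matrix is a perturbation of the identity, and in the standard estimate every eigenvalue contributes equally to the parameter. Moreover, the unknown is a *signed* measure, with no a priori bound on its total variation.

**Contributions.** We determine the barrier parameter up to constants (Theorem 4.1 and Proposition 4.2). It follows that the SSIPM can be run with a step count free of $n$, for arbitrary data (Theorem 4.3). In smooth problems, near-optimal plans concentrate on the graph of the Monge map, where the parameter is smaller still. We design a path that stays in this region (Theorem 4.5) and prove a matching lower bound (Theorem 4.6). Finally, we show that optimal matrices have low rank (Corollary 4.7), which is the condition under which the SSN step of Lin et al. is cheap. The table omits logarithmic factors.

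| Result | Newton steps | With $\lambda_1\approx n^{-1/2}$ and $m>2d+2$ |
|---|---|---|
| Vacher et al. (2021) | $n^{1/2}$ | $n^{1/2}$ |
| Theorem 4.3, any data | $\lambda_1^{-d/(2m)}$ | $n^{d/(4m)}<n^{1/8}$ |
| Theorem 4.5, smooth problems | $\lambda_1^{-d/(4m-2d)}$ | $n^{d/(8m-4d)}<n^{1/12}$ |
| Theorem 4.6, lower bound | $\lambda_1^{-d/(4m-2d)}$ | $n^{d/(8m-4d)}$ |

**Organization.** Section 2 discusses related work and Section 3 recalls the estimator. Section 4 presents the method and the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Further Related Works

The $\tilde O(n^{3.5})$ interior-point bound for kernel sums of squares goes back to Rudi, Marteau-Ferey and Bach (2020). For polynomial sums of squares, Papp and Yıldız (2019) and Jiang, Natura and Weinstein (2022) reduce the cost of an iteration, while the number of iterations remains the square root of the matrix size. The barrier of Song and Zhang (2026) has parameter nearly linear in the number of variables of a semidefinite program. Here that number is also $n$, so their iteration bound is again $\tilde O(\sqrt n)$. Mesh independence is a familiar goal for SSN methods (Hintermüller and Ulbrich, 2004), where it concerns local convergence. We know of no earlier mesh-independent bound on the barrier parameter for kernel sums of squares.

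Our proofs borrow several ideas. For a *positive* measure, the exponent $d/m$ is the classical effective dimension of a Sobolev kernel on $\mathbb R^{2d}$. Adapting the spatial scale to the measure is due to Birman and Solomyak (1967). We split the kernel with the finite range decomposition of Bauerschmidt (2013). Lemma A.1 adapts the square-root argument for positive functionals on Banach algebras. Counting short steps by Riemannian length follows Nesterov and Todd (2002) and Nesterov and Nemirovski (2008).

## 3 Background: Kernel-Based OT

Let $\mu,\nu$ be probability measures on $X,Y\subset\mathbb R^d$. Put $\Omega=X\times Y$, $D=2d$ and $c(x,y)=\frac12|x-y|^2$. The following is assumed throughout.

**Assumption 3.1.** The sets $X,Y$ are bounded, open and convex, and $m>d$ is an integer. The filling points $z_i=(\tilde x_i,\tilde y_i)\in\Omega$, $1\le i\le n$, are distinct, and $\lambda_1,\lambda_2\in(0,1]$.

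Let $k$ be the Sobolev kernel on $\mathbb R^D$, with Fourier transform proportional to $(1+|\xi|^2)^{-m}$ and $k(z,z)=1$. Its reproducing kernel Hilbert space is $H=H^m(\mathbb R^D)$. Since $m$ is an integer, functions with disjoint supports are orthogonal in $H$. Let $H_X=H^{m+1}(X)$ and $H_Y=H^{m+1}(Y)$ carry the norms of their normalized Sobolev kernels, with feature maps $\phi_X,\phi_Y$.

Let $b\in H_X\times H_Y$ be the pair of mean embeddings of the empirical measures, and $b_\star$ that of $(\mu,\nu)$. Note that $\|b\|^2\le2$. We regard $\gamma\in\mathbb R^n$ as a signed measure and write
$$\gamma(f)=\sum_i\gamma_if(z_i),\qquad \mathcal A\gamma=\sum_i\gamma_i\big(\phi_X(\tilde x_i),\phi_Y(\tilde y_i)\big),\qquad Q=\mathcal A^*\mathcal A .$$
Factor $K=(k(z_i,z_j))_{ij}$ as $R^\top R$. Let $\Phi_i$ be the columns of $R$, and let $\Phi^\star(\gamma)=\sum_i\gamma_i\Phi_i\Phi_i^\top$. The program of Vacher et al. (2021) and Lin et al. (2023) is
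$$P_\star=\min_{\gamma\in\mathbb R^n}\ P(\gamma):=\gamma(c)+\frac{\|\mathcal A\gamma-b\|^2}{4\lambda_2}\quad\text{s.t.}\quad\Phi^\star(\gamma)+\lambda_1I\succeq0 .\tag{3.1}$$
The OT estimate is $\langle b-\mathcal A\hat\gamma,b\rangle/(2\lambda_2)$ at a minimizer $\hat\gamma$. For $\epsilon\in(0,1]$, an *$\epsilon$-solution* is a feasible $\gamma$ with $P(\gamma)\le P_\star+\epsilon$. Since $P(\gamma)-P_\star\ge\|\mathcal A(\gamma-\hat\gamma)\|^2/(4\lambda_2)$, it gives the estimate to within $\sqrt{2\epsilon/\lambda_2}$.

**The barrier.** We rescale by $g=\gamma/\lambda_1$ and define
$$S(g)=I+\Phi^\star(g),\qquad\mathcal G=\{g:S(g)\succeq0\},\qquad F(g)=-\log\det S(g).$$
With $G=R^\top S(g)^{-1}R$, we have $\nabla F=-\operatorname{diag}G$ and $\nabla^2F=G\circ G\succ0$. The local norm and the *local barrier parameter* are
$$\|h\|_g=\|S(g)^{-1/2}\Phi^\star(h)S(g)^{-1/2}\|_F,\qquad\vartheta(g)=\sup_{h\ne0}\frac{\langle\nabla F(g),h\rangle^2}{\|h\|_g^2}=\nabla F^\top(\nabla^2F)^{-1}\nabla F .$$
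The standard analysis uses $\vartheta(g)\le n$.

Our sharper results concern the regime in which the estimator has statistical guarantees. Let $h_n=\sup_{z\in\Omega}\min_i|z-z_i|$ be the fill distance.

**Assumption 3.2.** We have $m>2d+2$, and the following hold.

(i) The density of $\mu$ is bounded away from zero, and the optimal plan $\pi$ is induced by a Lipschitz map $T$. There are Kantorovich potentials $(u_\star,v_\star)\in H_X\times H_Y$, functions $w_1,\dots,w_d\in H$ and a constant $c_0>0$ such that, on $\Omega$,
$$\delta(x,y):=c(x,y)-u_\star(x)-v_\star(y)=\sum_{j=1}^dw_j(x,y)^2\ge c_0|y-T(x)|^2 .$$

(ii) For a constant $C_0$, we have $C_0^{-1}\le\lambda_1/\lambda_2\le C_0$ and $\|b-b_\star\|\le C_0\lambda_1$.

(iii) We have $\lambda_1\ge C_0'h_n^{m-d}$, for a large enough constant $C_0'$ depending only on $\Omega$ and $m$.

**Remark 3.3.** Part (i) is the structure that Vacher et al. (2021, Theorem 5 and its proof) derive for smooth transport problems. Parts (ii) and (iii) describe the usual tuning. For example, take $n$ samples, $n$ uniform filling points and $\lambda_1=\lambda_2=\sqrt{\log n/n}$. Then (ii) and (iii) hold with high probability for large $n$.

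We write $\lesssim$ for inequality up to a constant, and $C$ for such constants. They depend on $X,Y,d,m$, and also on $\mu,\nu,C_0$ when Assumption 3.2 is used. They never depend on $n$, the filling points, the samples, $\lambda_1$ or $\lambda_2$.

## 4 Method and Analysis

We first bound the barrier parameter. We then build a path on which the bound is small, and count the steps needed to follow it.

### 4.1 The parameter of the barrier

Let $M(g)=1+g(1)_+$, where $g(1)=\sum_ig_i$ is the signed mass. Under Assumption 3.2, let $E(g)=1+g(\delta)_+$. This measures how far $g$ spreads from the graph of $T$.

**Theorem 4.1.** *For every $g\in\operatorname{int}\mathcal G$,*
$$\vartheta(g)\lesssim M(g)^{d/m}.\tag{4.1}$$
*If $m>2d+2$ and Assumption 3.2(i) holds, then also*
$$\vartheta(g)\lesssim\Theta(g):=M(g)^{d/(2m-d)}+E(g)^{d/m}.\tag{4.2}$$
*For every $g\in\mathcal G$, the same bounds hold for $\dim\ker S(g)$.*

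Thus $F(g)-\log(M-g(1))$ is a self-concordant barrier for $\mathcal G_M=\{g\in\mathcal G:g(1)\le M\}$, with parameter $O(M^{d/m})$ when $M\ge1$. This cannot be improved by changing the barrier.

**Proposition 4.2.** *If $M$ is larger than a constant and $h_n\le M^{-1/(2m)}$, then every self-concordant barrier for $\mathcal G_M$ has parameter $\gtrsim M^{d/m}$.*

The objective in (3.1) controls the mass, so (4.1) applies to the classical method.

**Theorem 4.3.** *Apply the two-phase SSIPM to minimize $r$ with the barrier*
$$F(\gamma/\lambda_1)-\log(r-P(\gamma))-\log(P(0)+2-r),$$
*starting from $(\gamma,r)=(0,P(0)+1)$. This barrier has parameter $O(\lambda_1^{-d/m})$. With the corresponding step size, the method finds an $\epsilon$-solution in*
$$O\Big(\lambda_1^{-d/(2m)}\log\frac2{\epsilon\lambda_1\lambda_2}\Big)$$
*Newton steps.*

Neither $n$ nor the conditioning of $K$ appears, even inside the logarithm.

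**Remark 4.4.** The choice of kernel matters. For a Gaussian kernel, $\vartheta(0)=\mathbf 1^\top(K\circ K)^{-1}\mathbf 1$ is the squared norm of the minimal interpolant of the constant $1$ in another Gaussian space. That space contains no nonzero constant on $\Omega$ (Steinwart, Hush and Scovel, 2006). Hence $\vartheta(0)\to\infty$ along any dense sequence of filling points, and (4.1) fails.

### 4.2 Algorithm

To benefit from (4.2), the iterates must stay close to the graph of $T$, which is unknown. We achieve this by transporting a small mass first and then increasing it. Put $\kappa=\lambda_1/\lambda_2$ and $\bar s=1/\lambda_1$, and define
$$J(g,s)=g(c)+\frac\kappa4\|\mathcal Ag-sb\|^2,\qquad\Psi_{s,\tau}(g)=\tau J(g,s)+F(g).$$
Then $P(\lambda_1g)=\lambda_1J(g,\bar s)$. Increasing $s$ amounts to decreasing both penalties and the weight of the barrier at the same rate.

The Hessian of $\Psi_{s,\tau}$ is $\mathcal M_\tau(g)=G\circ G+\frac{\tau\kappa}2Q$. Let $\Delta_{s,\tau}(g)=-\mathcal M_\tau(g)^{-1}\nabla\Psi_{s,\tau}(g)$ be the Newton step. Its norm in the metric $\mathcal M_\tau(g)$ is the Newton decrement $\ell_{s,\tau}(g)$. The increments of $s$ are governed by
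$$\sigma(g)^2=\min_h\Big\{\|h\|_g^2+\frac\kappa2\|\mathcal Ah-b\|^2\Big\}=\frac\kappa2\|b\|^2-\frac{\kappa^2}4(\mathcal A^*b)^\top\mathcal M_1(g)^{-1}\mathcal A^*b>0 .$$

> **Algorithm 1 (continuation in the mass).** Start with $g=0$, $s=0$ and $\tau=1$.
>
> 1. While $\ell_{0,1}(g)>\frac1{10}$, set $g\leftarrow g+\Delta_{0,1}(g)/(20\,\ell_{0,1}(g))$.
> 2. While $s<\bar s$, set $s\leftarrow\min\{\bar s,\ s+\frac1{10\sigma(g)}\}$ and then $g\leftarrow g+\Delta_{s,1}(g)$.
> 3. Repeat: set $\tau\leftarrow\tau\big(1+\frac1{10+10\sqrt{\vartheta(g)}}\big)$, then $g\leftarrow g+\Delta_{\bar s,\tau}(g)$, and output $\gamma=\lambda_1g$.

Each step takes $O(n^3)$ operations. The algorithm uses neither $T$ nor any constant from the analysis.

### 4.3 Convergence Analysis

Call a step $g\to g'$ *short* if $\|g'-g\|_g\le\frac12$, and let
$$N=\lambda_1^{-d/(2m-d)} .$$

**Theorem 4.5.** *Under Assumption 3.2, every step of Algorithm 1 is short. After*
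$$O\Big(\sqrt N\,\log\Big(2+\frac{\lambda_1N}\epsilon\Big)\Big)$$
*steps, all its outputs are $\epsilon$-solutions.*

Note that $\lambda_1N\le1$. A computable stopping rule is $\tau\ge2n\lambda_1/\epsilon$, which changes only the argument of the logarithm.

Since $h_n\gtrsim n^{-1/(2d)}$, Assumption 3.2(iii) always gives $\sqrt N\lesssim n^{(m-d)/(8m-4d)}\le n^{1/8}$. The total cost is therefore at most $\tilde O(n^{3+1/8})$ in this regime. For the tuning of Remark 3.3 it is $\tilde O(n^{3+d/(8m-4d)})$.

**Theorem 4.6.** *Suppose that Assumption 3.2 holds and that $\lambda_1$ is smaller than a constant. Every sequence of short steps from $0$ to a point $g$ such that $\lambda_1g$ is a $\lambda_1$-solution has $\gtrsim\sqrt N$ steps.*

This lower bound holds on every smooth instance, and the accuracy $\lambda_1$ is of the order of the statistical error bound. At that accuracy, Algorithm 1 is optimal among such methods up to one logarithm.

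The same estimates describe the solution. Let $\hat{\mathbf X}\succeq0$ be a multiplier for the matrix constraint at a minimizer $\hat\gamma$. Its rank is the number of squares in the estimated slack function.

**Corollary 4.7.** *Every such $\hat{\mathbf X}$ has rank $O(\lambda_1^{-d/m})$, and rank $O(N)$ under Assumption 3.2. For $(\gamma,\mathbf X)$ in a neighborhood of $(\hat\gamma,\hat{\mathbf X})$, the same bounds hold for the number of positive eigenvalues of $\mathbf X-\Phi^\star(\gamma)-\lambda_1I$.*

The last number is the quantity $|\alpha_k|$ of Lin et al. (2023), whose key operator takes $8|\alpha_k|n^2$ flops to apply. By comparison, the general bound of Pataki (1998) gives only that *some* optimal matrix has rank $O(\sqrt n)$.

## 5 Concluding Remarks

The number of interior-point steps in kernel-based OT is governed by the trace penalty, and adding filling points does not increase its bound. For smooth problems we have found the exact exponent for short-step methods started at the origin.

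The results have several limits. They assume exact arithmetic and Sobolev kernels. As in the statistical theory, the constants may be very large in high dimension, and we report no experiments. The lower bound does not cover long steps or SSN methods. The cost of a single step remains cubic, and it now accounts for almost all of the dependence on $n$.

## A Proof of Theorem 4.1

We attach to $g$ a length scale $\rho(x)$ below which it carries little mass. We bound $\vartheta(g)$ by $\int\rho^{-D}$, and then estimate this integral. In this appendix $x,y,z$ are points of $\mathbb R^D$, and $\Omega_r$ is the $r$-neighborhood of $\Omega$.

For $f\in H$ put $[f]=R^{-\top}(f(z_i))_i$. Then $f(z_i)=\Phi_i^\top[f]$ and $|[f]|\le\|f\|_H$. Every vector equals $[f]$ for some $f$ with $|[f]|=\|f\|_H$. Since $[f]^\top\Phi^\star(h)[f']=h(ff')$, we obtain
$$g\in\mathcal G\iff g(f^2)\ge-\|f\|_H^2\quad\text{for all }f\in H.\tag{A.1}$$
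Fix $g\in\mathcal G$, and fix $t_0\ge1$ with $\Omega_3\subset B(0,t_0)$.

### A.1 Two substitutes for positivity

For $0<t\le t_0$, let $|a|_{x,t}$ be the $H^m(B(0,2))$ norm of $a(x+t\,\cdot)$, multiplied by a fixed constant that makes it submultiplicative. This is possible because $m>D/2$. If $f$ has compact support in $B(x,2t)$, scaling gives
$$\|f\|_H^2\lesssim t^{D-2m}|f|_{x,t}^2.\tag{A.2}$$

Fix $\theta\in C_c^\infty(B(0,2))$ with values in $[0,1]$ and equal to $1$ on $B(0,1)$. Set $\chi=\sin(\pi\theta/2)$ and $\tilde\chi=1-\cos(\pi\theta/2)$, so that $\chi^2+(1-\tilde\chi)^2=1$. Write $\chi_{x,t}=\chi((\cdot-x)/t)$, and likewise $\tilde\chi_{x,t}$. Let $\chi_0=\chi_{0,t_0}$, which equals $1$ on $\Omega_3$.

**Lemma A.1.** *If $f\in H$ has compact support in $B(x,2t)$ and $a\in H^m(B(x,2t))$, then*
$$|g(af^2)|\le|a|_{x,t}\big(g(f^2)+C|f|_{x,t}^2\,t^{D-2m}\big).$$

*Proof.* We may assume $|a|_{x,t}=1$. The binomial series for $a_\pm=\sqrt{1\pm a}$ converges absolutely, and $|a_\pm|_{x,t}\lesssim1$. By (A.1) and (A.2),
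$$g(f^2)\pm g(af^2)=g((a_\pm f)^2)\ge-C|f|_{x,t}^2\,t^{D-2m}.\qquad\square$$

Call $(x,t)$ *heavy* if $t\le1$ and $g(\chi_{x,t}^2)>At^{D-2m}$. The constant $A>0$ is fixed in the next proof.

**Lemma A.2.** *Let $(y_i,t_i)$ be finitely many heavy pairs whose balls $B(y_i,2t_i)$ are disjoint. Let $w\in H$ satisfy $w(y_i)\ne0$ and $|w/w(y_i)-1|_{y_i,t_i}\le\frac15$ for all $i$. Then*
$$\sum_iw(y_i)^2\,t_i^{D-2m}\le g(w^2)+2\|w\|_H^2 .$$

*Proof.* Write $\chi_i,\tilde\chi_i$ for the cutoffs at $(y_i,t_i)$, and put $q_i=w(y_i)^2t_i^{D-2m}$. The function $a=w^2/w(y_i)^2-1$ has $|a|_{y_i,t_i}\le\frac12$. Lemma A.1 and (A.2) give
$$g(w^2\chi_i^2)\ge\tfrac12(A-C_1)q_i,\qquad\|w\tilde\chi_i\|_H^2\le C_2q_i,$$
with $C_1,C_2$ independent of $w$ and $A$.

Let $f=w-\sum_iw\tilde\chi_i$. By disjointness, $w^2=f^2+\sum_iw^2\chi_i^2$ and $\|f\|_H^2\le2\|w\|_H^2+2C_2\sum_iq_i$. Hence (A.1) yields
$$g(w^2)\ge\big(\tfrac12(A-C_1)-2C_2\big)\sum_iq_i-2\|w\|_H^2 .$$
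Take $A=C_1+4C_2+2$. $\square$

### A.2 The local scale

Define
$$\rho(x)=\min\Big\{1,\ \inf_{(y,t)\text{ heavy}}\big(t+|x-y|\big)\Big\},\qquad\mathcal N=\int_{\Omega_1}\rho^{-D}\gtrsim1 .$$
The function $\rho$ is $1$-Lipschitz. It is bounded away from zero, because a heavy pair satisfies $At^{D-2m}<\sum_i|g_i|$.

No pair $(x,t)$ with $t<\rho(x)$ is heavy. By continuity, $(x,\rho(x))$ is not heavy either. Lemma A.1 with $f=\chi_{x,\rho(x)}$ therefore gives
$$|g(a)|\lesssim\rho(x)^{D-2m}|a|_{x,\rho(x)}\quad\text{for all }a\in H\text{ supported in }\bar B(x,\rho(x)).\tag{A.3}$$

Choose a maximal family of points $x_j\in\Omega$ such that the balls $B(x_j,\rho_j/30)$ are disjoint, where $\rho_j=\rho(x_j)$. The Lipschitz property has three consequences.

- There are $O(\mathcal N)$ points, since each ball contributes $\gtrsim1$ to $\mathcal N$.
- The balls $B(x_j,\rho_j/10)$ cover $\Omega$, by maximality.
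- Each ball $B(x_j,2\rho_j/5)$ meets $O(1)$ of the others, since balls that meet have comparable radii.

Put $\eta_j=\chi_{x_j,\rho_j/10}\prod_{l<j}(1-\chi_{x_l,\rho_l/10})$. These functions sum to $1$ on $\Omega$. They are supported in $B(x_j,\rho_j/5)$ and satisfy $|\partial^\alpha\eta_j|\lesssim\rho_j^{-|\alpha|}$ for $|\alpha|\le m$.

### A.3 Splitting the kernel

Let $W\ne0$ be a real even function whose Fourier transform is smooth and supported in $[-1,1]$. Define $\psi_t$ by
$$\hat\psi_t(\xi)=t^{m+D/2}\,W\big(t\sqrt{1+|\xi|^2}\big).$$
This is a superposition of the multipliers $\cos(t'\sqrt{1+|\xi|^2})$ with $|t'|\le t$. By finite propagation speed for the Klein–Gordon equation, $\psi_t$ is supported in $\bar B(0,t)$. Rescaling $\xi$ and using the rapid decay of $W$ gives
$$|\partial^\alpha\psi_t|\lesssim t^{m-D/2-|\alpha|}\quad(|\alpha|\le m),\qquad\|\psi_t\|_H^2\lesssim(1+t)^{-1}.\tag{A.4}$$

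For an *atom* $\omega=(y,t)\in\mathbb R^D\times(0,\infty)$, put $\psi_\omega=\psi_t(\cdot-y)$ and $d\omega=t^{-D-1}dy\,dt$. The integral $\int_0^\infty\hat\psi_t(\xi)^2\,t^{-D-1}dt$ is proportional to $(1+|\xi|^2)^{-m}$. After normalizing $W$, Plancherel's theorem therefore gives
$$k(z,z')=\int\psi_\omega(z)\psi_\omega(z')\,d\omega,\qquad\|f\|_H^2=\int\langle f,\psi_\omega\rangle_H^2\,d\omega.\tag{A.5}$$

Let $U=\{(y,t):t\le\rho(y)/10\}$ be the set of *fine* atoms, and define
$$\Pi=\int_U[\psi_\omega][\psi_\omega]^\top d\omega,\qquad p(z)=\int_U\psi_\omega(z)^2\,d\omega .$$
By (A.5), the first integral taken over all atoms is $I$. Hence $0\preceq\Pi\preceq I$. We also note that
$$(y,t)\in U\ \text{ and }\ |z-y|\le t\quad\Longrightarrow\quad t\le\rho(z)/9.\tag{A.6}$$

**Step 1: $\|I-\Pi\|_F^2\lesssim\mathcal N$.** Only atoms whose support meets $\Omega$ have $[\psi_\omega]\ne0$. By (A.4),
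$$\|I-\Pi\|_F^2\le\operatorname{Tr}(I-\Pi)=\int_{U^c}|[\psi_\omega]|^2d\omega\lesssim\int_{\Omega_1}\int_{\rho(y)/10}^1\frac{dt\,dy}{t^{D+1}}+\int_1^\infty\frac{dt}{t^2}\lesssim\mathcal N .$$

**Step 2: $\|\Pi^{1/2}\Phi^\star(g)\Pi^{1/2}\|_F^2\lesssim\mathcal N$.** The left side equals $\iint_{U\times U}g(\psi_\omega\psi_{\omega'})^2\,d\omega\,d\omega'$. If the integrand is nonzero, the two supports share a point of $\Omega$, which lies in some $B(x_j,\rho_j/10)$. By (A.6), both functions then belong to the subspace $H_j\subset H$ of functions supported in $\bar B(x_j,\rho_j)$.

Let $(e_l)$ be an orthonormal basis of $H_j$. Applying (A.5) in each variable shows that the pairs in $H_j$ contribute at most $\sum_{l,l'}g(e_le_{l'})^2$. It suffices to prove that this sum is $O(1)$.

Restriction to the diagonal is bounded from $H\otimes H$ to $H$. This follows from Cauchy–Schwarz in Fourier variables and the inequality $\hat k*\hat k\lesssim\hat k$. The rescaling $f\mapsto\rho_j^{D/2-m}f(x_j+\rho_j\,\cdot)$ is uniformly bounded from $H_j$ to $H$. Indeed, it preserves the $L^2$ norms of the derivatives of order $m$, and Poincaré's inequality applies on the unit ball.

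Consequently, for any finitely supported array $(\beta_{ll'})$, the function $a=\sum\beta_{ll'}e_le_{l'}$ satisfies $|a|_{x_j,\rho_j}\lesssim\rho_j^{2m-D}\|\beta\|_F$. By (A.3), $|\sum\beta_{ll'}\,g(e_le_{l'})|\lesssim\|\beta\|_F$. The claim follows by duality.

**Step 3: $|h(p)|\lesssim\sqrt{\mathcal N}\,\|h\|_g$ for $g\in\operatorname{int}\mathcal G$ and all $h$.** Let $z\in B(x_j,\rho_j/5)$. Every atom with $t\le\rho_j/20$ and $|z-y|\le t$ is fine. These atoms contribute to $p(z)$ the amount
$$\int_0^{\rho_j/20}\|\psi_t\|_{L^2}^2\,t^{-D-1}dt\lesssim\rho_j^{2m-D},$$
which *does not depend on $z$*. This is why arbitrarily fine scales do not affect the barrier parameter.

By (A.6), the other fine atoms that contribute to $p(z)$ have $\rho_j/20<t\le\rho_j$. Differentiating under the integral and using (A.4), we get $|\partial^\alpha p|\lesssim\rho_j^{2m-D-|\alpha|}$ on $B(x_j,\rho_j/5)$ for $|\alpha|\le m$.

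On $\Omega$ we can write $p=\sum_jf_jf_j'$, where
$$f_j=\rho_j^{m-D/2}\chi_{x_j,\rho_j/5},\qquad f_j'=\rho_j^{D/2-m}\eta_j\,p .$$
Both functions are supported in $B(x_j,2\rho_j/5)$, and their derivatives of order $|\alpha|\le m$ are $O(\rho_j^{m-D/2-|\alpha|})$.

Consider the quadratic form $q(f)=\|f\|_H^2+g(f^2)$. It is positive semidefinite, and functions with disjoint supports are $q$-orthogonal. By (A.2) and (A.3), $q(f_j)$ and $q(f_j')$ are $O(1)$. Bounded overlap then shows that the $q$-Gram matrices of $(f_j)$ and of $(f_j')$ have operator norm $O(1)$.

Write $S=S(g)$ and $\tilde h=S^{-1/2}\Phi^\star(h)S^{-1/2}$. Let $V$ and $V'$ be the matrices with columns $S^{1/2}[f_j]$ and $S^{1/2}[f_j']$. Since $[f]^\top S[f]\le q(f)$, both have operator norm $O(1)$. They have $O(\mathcal N)$ columns, so
$$|h(p)|=|\operatorname{Tr}(V^\top\tilde hV')|\le\|\tilde h\|_F\|V\|_F\|V'\|_{\rm op}\lesssim\sqrt{\mathcal N}\,\|h\|_g .$$

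**Step 4: conclusion.** Let $L=I-S^{1/2}\Pi S^{1/2}$. It has the same eigenvalues as
$$I-\Pi^{1/2}S\,\Pi^{1/2}=(I-\Pi)-\Pi^{1/2}\Phi^\star(g)\Pi^{1/2}.$$
Steps 1 and 2 give $\|L\|_F^2\lesssim\mathcal N$. Since $L$ is the identity on $\ker S$, we get $\dim\ker S\lesssim\mathcal N$. If $S\succ0$, then
$$-\langle\nabla F(g),h\rangle=\operatorname{Tr}\tilde h=\operatorname{Tr}(\tilde hL)+\operatorname{Tr}(\Phi^\star(h)\Pi)=\operatorname{Tr}(\tilde hL)+h(p).$$
Together with Step 3, this gives $\vartheta(g)\lesssim\mathcal N$.

### A.4 Estimating $\mathcal N$

Write $M=M(g)$. For $0<s\le1$, let $O_s=\{x\in\Omega_1:\rho(x)<s\}$. Then
$$\mathcal N=|\Omega_1|+D\int_0^1|O_s|\,s^{-D-1}ds.\tag{A.7}$$
For each $x\in O_s$ there is a heavy pair $(y,t)$ with $t<s$ and $B(y,2t)\subset B(x,2s)$. Given $O\subset O_s$, take a maximal $4s$-separated subset of $O$, of size $r$. Then $|O|\lesssim rs^D$, and the $r$ associated heavy balls are disjoint and lie in $\Omega_3$.

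*Proof of (4.1).* Take $O=O_s$ and apply Lemma A.2 with $w=\chi_0$. This gives $rs^{D-2m}\lesssim M$, and so
$$|O_s|\lesssim\min\{1,Ms^{2m}\}.\tag{A.8}$$
By (A.7), $\mathcal N\lesssim M^{D/(2m)}=M^{d/m}$.

*Proof of (4.2).* Write $E=E(g)$, and let $\Gamma$ be the graph of $T$. Since $m>d+1$, each $w_j$ is Lipschitz. Moreover,
$$|w_j-w_j(y)|_{y,t}\lesssim t\qquad(t\le1).\tag{A.9}$$
Indeed, the rescaled function has $L^2$ norm $O(t)$ and top-order seminorm $O(t^{m-d})$, and these two control its norm on a ball.

Let $\varrho\ge C_3s$ for a large constant $C_3$, and take $O=\{x\in O_s:\operatorname{dist}(x,\Gamma)\ge\varrho\}$. Each associated heavy ball $B(y,2t)$ contains a filling point $z$, and $\operatorname{dist}(z,\Gamma)\ge\varrho/2$. Assumption 3.2(i) gives $|w_j(z)|\gtrsim\varrho$ for some $j$.

If $C_3$ is large, it follows that $|w_j(y)|\gtrsim\varrho$, and (A.9) gives $|w_j/w_j(y)-1|_{y,t}\le\frac15$. Group the balls by $j$ and apply Lemma A.2 to each group:
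$$r\varrho^2s^{D-2m}\lesssim\sum_j\big(g(w_j^2)+2\|w_j\|_H^2\big)\lesssim E .$$

The points of $\Omega_1$ within distance $\varrho$ of the Lipschitz graph $\Gamma$ have volume $O(\varrho^d)$. Hence $|O_s|\lesssim\varrho^d+Es^{2m}\varrho^{-2}$. Choose $\varrho=C_3s+(Es^{2m})^{1/(d+2)}$ and combine with (A.8):
$$|O_s|\lesssim\min\{s^d,Ms^{2m}\}+\min\{1,(Es^{2m})^{d/(d+2)}\}.$$
In (A.7), the first term contributes $O(M^{d/(2m-d)})$. The second contributes $O(E^{d/m})$, because $m>d+2$. This completes the proof. $\square$

## B Proof of Proposition 4.2

Let $t=\Lambda M^{-1/(2m)}$ for a large constant $\Lambda\ge1$, and assume that $M$ is large enough for $t\le1$. Since $h_n\le t$, a maximal $4t$-separated subset of the filling points has $r\asymp t^{-D}$ elements. Let $a=\|\chi_{0,t}\|_H^2\lesssim t^{D-2m}$. Then $ra\lesssim\Lambda^{-2m}M$, so we can fix $\Lambda$ such that $ra\le M$.

Let $\mathcal C\subset\mathbb R^r$ be the slice of $\mathcal G_M$ on which all other coordinates vanish. Testing (A.1) with the functions $\chi_{z_i,t}$ shows that
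$$\{g\ge0,\ g(1)\le M\}\subset\mathcal C\subset\{g\ge-a,\ g(1)\le M\}.$$
The slice passes through the interior point $0$. A barrier for $\mathcal G_M$ with parameter $\vartheta\ge1$ therefore restricts to one for $\mathcal C$.

Let $g^*$ be its analytic center. The body $\mathcal C$ contains the unit Dikin ellipsoid at $g^*$, and lies in the dilation of that ellipsoid by $\beta=\vartheta+2\sqrt\vartheta$ (Nesterov, 2004, Section 4.2). Hence $g^*-(g-g^*)/\beta\in\mathcal C$ for all $g\in\mathcal C$.

Taking $g=Me_i$ gives $(1+\beta)g_i^*\ge M-\beta a$. Summing over $i$ gives $(1+\beta)M\ge rM-\beta M$. Thus $r\le1+2\beta\le7\vartheta$, while $r\gtrsim M^{d/m}$. $\square$

## C Proof of Theorem 4.3

We use the following result (Renegar, 2001, Section 2.4). Let $\mathcal D$ be a bounded domain with a self-concordant barrier of parameter $\vartheta$. Let $x'\in\mathcal D$ and $\beta\in(0,1]$ satisfy $x'-\beta(\mathcal D-x')\subset\mathcal D$. Starting from $x'$, the two-phase SSIPM minimizes a linear function to within $\epsilon'$ times its range in $O(\sqrt\vartheta\log(2\vartheta/(\beta\epsilon')))$ steps.

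Here $\mathcal D=\{(\gamma,r):S(\gamma/\lambda_1)\succ0,\ P(\gamma)<r<P(0)+2\}$. On $\Omega$, the cost $c$ is a sum of $d$ squares of elements of $H$. So (A.1) gives $\gamma(c)\ge-C\lambda_1$. Since $P(0)=\|b\|^2/(4\lambda_2)$, every point of $\mathcal D$ satisfies
$$\|\mathcal A\gamma-b\|^2\le\|b\|^2+C\lambda_2\lesssim1,\qquad\gamma(1)=\langle\mathcal A\gamma,(1,0)\rangle\lesssim1.\tag{C.1}$$
The domain is bounded, because $\operatorname{Tr}\Phi^\star(\gamma)=\gamma(1)$ and $\Phi^\star$ is injective. The range of $r$ has length $O(1/\lambda_2)$.

Each of the two scalar logarithms is self-concordant with parameter $1$, and local parameters are subadditive. By (4.1) and (C.1), the barrier has parameter $O(\lambda_1^{-d/m})$.

It remains to find $\beta$. Apply Lemma A.1 to $\gamma/\lambda_1$ with $f=\chi_0$. With (C.1), this gives $|\gamma(a)|\lesssim|a|_{0,t_0}$ on $\mathcal D$. In particular $|\gamma(c)|\lesssim1$, and $\gamma(f^2)\lesssim\|f\|_H^2$ for all $f\in H$. The latter means that $\Phi^\star(\gamma)\preceq CI$.

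Let $\beta$ be a small constant times $\lambda_1\lambda_2$. Then $-\beta\gamma$ is strictly feasible. Moreover, $|P(-\beta\gamma)-P(0)|$ and $\beta|r-P(0)-1|$ are both $O(\beta/\lambda_2)$, hence at most $\frac14$. So the reflected point lies in $\mathcal D$. Taking $\epsilon'\asymp\epsilon\lambda_2$ completes the proof. $\square$

## D Proof of Theorem 4.5

### D.1 Standard facts

A convex quadratic plus $F$ is self-concordant. We use the following properties of such a function $\Psi$, with its own local norm and Newton decrement (Nesterov, 2004, Section 4.1).

**(N1)** A displacement of local norm $r<1$ stays in the domain. It changes the Hessian by a factor between $(1-r)^2$ and $(1-r)^{-2}$. At the new point, $\Psi$ exceeds its linearization by at most $-r-\log(1-r)$.

**(N2)** If the decrement is $\ell<1$, the minimizer lies within local distance $\ell/(1-\ell)$.

We also need two simple variants of standard facts.

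**(N3)** If the Newton step $\Delta$ has $\|\Delta\|_g\le\frac15$, then the new decrement is at most $\frac1{16}$.

To see this, note that the new gradient is $\nabla F(g+\Delta)-\nabla F(g)-\nabla^2F(g)\Delta$. Put $r=\|\Delta\|_g$. By (N1) applied to $F$, the dual norm of this vector for $\nabla^2F(g+\Delta)$ is at most $r^2/(1-r)^2$. Finally, $\nabla^2\Psi\succeq\nabla^2F$.

**(N4)** If $\vartheta\le\bar\vartheta$ on a segment $[g,g']\subset\operatorname{int}\mathcal G$, then
$$\langle\nabla F(g),g'-g\rangle\le\bar\vartheta,\qquad F\big(\tfrac{g+g'}2\big)\le F(g)+\bar\vartheta\log2 .$$
Indeed, $\varphi(t)=F(g+t(g'-g))$ satisfies $(\varphi')^2\le\bar\vartheta\varphi''$. Integrating $(-1/\varphi')'\ge1/\bar\vartheta$ where $\varphi'>0$ gives $\varphi'(t)\le\bar\vartheta/(1-t)$.

### D.2 The value along the path

Put $\alpha=d/(2m-d)$ and $N_s=(1+|s|)^\alpha$, so that $N_{\bar s}\asymp N$. We first show that
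$$-F(g)\lesssim\Theta(g)\qquad(g\in\operatorname{int}\mathcal G).\tag{D.1}$$
Let $\varphi(t)=-F(tg)$, $M=M(g)$ and $E=E(g)$. By concavity, $\varphi'(t)\le\varphi'(0)=g(1)\le M$. By (4.2) and (N4) on the segment from $tg$ to $0$,
$$t\varphi'(t)\lesssim1+(tM)^\alpha+(tE)^{d/m}.$$
Integrating the first bound over $[0,1/M]$ and the second over $[1/M,1]$ gives (D.1).

Next put $\zeta=(u_\star,v_\star)$, and define
$$e(g,s)=g(\delta)_++\|\mathcal Ag-sb\|^2,$$
$$\tilde J(g,s)=J(g,s)-s\langle\zeta,b\rangle=g(\delta)+\langle\zeta,\mathcal Ag-sb\rangle+\frac\kappa4\|\mathcal Ag-sb\|^2 .$$
By (A.1), $g(\delta)\ge-C$ on $\mathcal G$. Also $g(1)=s+\langle\mathcal Ag-sb,(1,0)\rangle$. Hence, for some constant $c_1>0$ and all $g\in\mathcal G$,
$$c_1e-C\le\tilde J\le Ce+C,\qquad\Theta(g)\lesssim N_s+e^{d/m}.\tag{D.2}$$
Since $d/m<1$, (D.1) and (D.2) imply
$$\tilde J(g,s)+F(g)\ge\tfrac12c_1\,e(g,s)-CN_s.\tag{D.3}$$
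In particular, the sublevel sets of $\Psi_{s,1}$ have bounded mass and are compact. So $\Psi_{s,1}$ has a unique minimizer $g_s$. The function $V(s)=\tilde J(g_s,s)+F(g_s)$ is smooth and convex, and $V(s)\ge-CN_s$. Its second derivative is the Schur complement of the joint Hessian:
$$V''(s)=\sigma(g_s)^2 .$$

For an upper bound on $V$, we discretize the optimal plan. Let $I_n$ be the orthogonal projection in $H$ onto the span of the $k(z_i,\cdot)$. Define $\gamma^\circ\in\mathbb R^n$ by $\gamma^\circ(f)=\pi(I_nf)$.

When $h_n$ is below a constant, a function $f\in H$ that vanishes at the filling points satisfies $\sup_\Omega|f|\lesssim h_n^{m-d}\|f\|_H$ (Narcowich, Ward and Wendland, 2005). Applying this to $f-I_nf$ gives
$$|\gamma^\circ(f)-\pi(f)|\le Ch_n^{m-d}\|f\|_H\qquad(f\in H).$$
We use this inequality for squares, for $\delta$, and for extensions to $H$ of the functions $u(x)+v(y)$. Recall that $\pi\ge0$, that $\pi(\delta)=0$, and that $\pi$ has marginals $\mu,\nu$. With $C_0'$ large in Assumption 3.2, we obtain
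$$\gamma^\circ(f^2)\ge-\tfrac18\lambda_1\|f\|_H^2,\qquad|\gamma^\circ(\delta)|\lesssim\lambda_1,\qquad\|\mathcal A\gamma^\circ-b\|\lesssim\lambda_1 .$$
Consequently,
$$s\gamma^\circ\in\operatorname{int}\mathcal G\quad\text{and}\quad e(s\gamma^\circ,s)\lesssim1\qquad(0\le s\le4\bar s).\tag{D.4}$$

Let $0\le s\le2\bar s$. By (D.2) and (D.4), $\vartheta\lesssim N_s$ on the segment $[0,2s\gamma^\circ]$. Then (N4) gives $F(s\gamma^\circ)\lesssim N_s$, and so $V(s)\lesssim N_s$. For $-1\le s\le0$, the point $g=0$ gives $V(s)\lesssim1$.

Thus $|V(s)|\lesssim N_s$ on $[-1,2\bar s]$. Comparing $V'(s)$ with the difference quotients of step $\pm(1+s)/2$ yields
$$|V'(s)|\lesssim(1+s)^{\alpha-1}\qquad(0\le s\le\bar s).$$
On the part of $[0,\bar s]$ where $2^j\le1+s\le2^{j+1}$, Cauchy–Schwarz gives $\int\sqrt{V''}\lesssim(2^j\,2^{j(\alpha-1)})^{1/2}=2^{j\alpha/2}$. Summing over $j$, we conclude that
$$\int_0^{\bar s}\sigma(g_s)\,ds\lesssim\sqrt N.\tag{D.5}$$

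### D.3 Counting the steps

**Stage 1.** Each step has local norm $\frac1{20}$ for $\Psi_{0,1}$, so it is short. By (N1), it decreases $\Psi_{0,1}$ by at least $\frac1{400}$. Since $\Psi_{0,1}(0)=0$ and $V(0)\ge-C$, there are $O(1)$ steps.

**Stage 2.** Suppose that $\ell_{s,1}(g)\le\frac1{10}$, and let $s\le s'\le s+1/(10\sigma(g))$. The gradient is affine in $s$, so
$$\Delta_{s',1}(g)=\Delta_{s,1}(g)+(s'-s)h,\qquad h=\tfrac\kappa2\mathcal M_1(g)^{-1}\mathcal A^*b .$$
This $h$ attains the minimum that defines $\sigma(g)$, and therefore $\|h\|_g\le\sigma(g)$. It follows that $\|\Delta_{s',1}(g)\|_g\le\frac15$. By (N3), the point $g'=g+\Delta_{s',1}(g)$ has $\ell_{s',1}(g')\le\frac1{16}$. So the steps are short, and the bound on the decrement persists.

By (N2), $\|g_{s'}-g'\|_{g'}\le\frac1{15}$. Applying (N1) twice to $F$ gives
$$\|\cdot\|_{g_{s'}}\ge\tfrac45\cdot\tfrac{14}{15}\,\|\cdot\|_g\ge\tfrac12\|\cdot\|_g .$$
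Hence $\sigma(g_{s'})\ge\sigma(g)/2$ for every such $s'$. Each step, except possibly the last, thus accounts for at least $\frac1{20}$ of the integral in (D.5). There are $O(\sqrt N)$ steps.

**Stage 3.** We drop $s=\bar s$ from the notation. Suppose that $\ell_\tau(g)\le\frac1{10}$. Let $\tau'=(1+\eta)\tau$ with $\eta=1/(10+10\sqrt{\vartheta(g)})$. We have $\nabla\Psi_{\tau'}=(1+\eta)\nabla\Psi_\tau-\eta\nabla F$ and $\mathcal M_{\tau'}\succeq\mathcal M_\tau\succeq\nabla^2F$. Therefore
$$\ell_{\tau'}(g)\le\frac{1+\eta}{10}+\eta\sqrt{\vartheta(g)}\le\frac15 .$$
So the step is short, and by (N3) the bound on the decrement persists.

Let $g^\tau$ minimize $\Psi_\tau$, and let $\mathcal K=\{g\in\operatorname{int}\mathcal G:J(g)\le J(g^1)\}$. This convex set contains $g^\tau$ for all $\tau\ge1$, because $J(g^\tau)$ is nonincreasing in $\tau$. Since $V(\bar s)\lesssim N$, (D.3) gives $e(g^1)\lesssim N$. By (D.2) and (4.2), there is $\bar\vartheta\lesssim N$ such that $\vartheta\le\bar\vartheta$ on $\mathcal K$.

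For $g\in\mathcal K$, convexity and (N4) give
$$\tau\big(J(g^\tau)-J(g)\big)\le\langle\nabla F(g^\tau),g-g^\tau\rangle\le\bar\vartheta .$$
Hence $J(g^\tau)-J_\star\le\bar\vartheta/\tau$, where $J_\star=P_\star/\lambda_1$.

By (N2) and (N1), the current iterate $g$ is within $\frac18$ of $g^\tau$ in the metric $\mathcal M_\tau(g^\tau)$. Expand the quadratic $J$ at $g^\tau$ and use $\tau\nabla J(g^\tau)=-\nabla F(g^\tau)$. This gives
$$J(g)-J_\star\le\frac1\tau\Big(\bar\vartheta+\frac{\sqrt{\bar\vartheta}}8+\frac1{128}\Big)\lesssim\frac N\tau.\tag{D.6}$$

By (D.2) and (D.6), every iterate has $e(g)\lesssim N$, and hence $\vartheta(g)\lesssim N$. Each step therefore increases $\log\tau$ by $\gtrsim N^{-1/2}$. Since $P(\lambda_1g)-P_\star\lesssim\lambda_1N/\tau$, the theorem follows. Taking $\bar\vartheta=n$ in the first inequality of (D.6) justifies the stopping rule. $\square$

## E Proof of Theorem 4.6

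Let $\lambda_1g$ be a $\lambda_1$-solution. Then $J(g,\bar s)\le J(\bar s\gamma^\circ,\bar s)+1$. By (D.2), (D.4) and Assumption 3.2(ii),
$$g(\delta)\lesssim1,\qquad\|\mathcal Ag-\bar sb_\star\|\lesssim1.\tag{E.1}$$
We show that $S(g)$ has $\gtrsim N$ eigenvalues that are at least $2$.

Let $t=(\Lambda\lambda_1)^{1/(2m-d)}$, so that $\bar st^d=\Lambda t^{2d-2m}$. The constant $\Lambda$ is chosen below, and the constants in the estimates do not depend on it. If $\lambda_1$ is small, then $t\le1$ and $X$ contains $r\gtrsim t^{-d}$ disjoint balls $B(x_i,2t)$.

Let $u_i(x)$ be a rescaled bump equal to $1$ on $B(x_i,t)$ and supported in $B(x_i,2t)$. Let $v_i(y)$ be a rescaled bump equal to $1$ on $B(T(x_i),C_4t)$ and supported in the ball of twice that radius. By Assumption 3.2(i), we can fix $C_4$ so that $\delta\ge t^2$ at every point of $\Omega$ where $u_i^2(1-v_i^2)\ne0$. The functions $f_i=u_iv_i$ have disjoint supports, and $\|f_i\|_H^2\lesssim t^{2d-2m}$.

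By (E.1) and the lower bound on the density of $\mu$, there is $c_2>0$ such that
$$g(u_i^2)\ge\bar s\,\mu(u_i^2)-C\|u_i^2\|_{H_X}\ge c_2\Lambda t^{2d-2m}-Ct^{d/2-m-1}.\tag{E.2}$$

We next bound the part of this mass that lies away from the graph. Let $\varphi:\mathbb R^d\to\mathbb R$ be smooth, with $\varphi(\xi)=|\xi|^{-2}$ for $|\xi|\ge1$. Put $w=(w_1,\dots,w_d)$. On $\Omega$,
$$u_i^2(1-v_i^2)=a_i\delta,\qquad\text{where }a_i=t^{-2}u_i^2(1-v_i^2)\,\varphi(w/t).$$
All derivatives of $\varphi$ are bounded. So (A.9) and the standard composition estimate in $H^m$, $m>D/2$, give $|\varphi(w/t)|_{z,t}\lesssim1$ for every $z$.

The support of $a_i$ in $B(0,2t_0)$ is covered by $O(t^{-d})$ balls of radius $t$. Hence
$$|a_i|_{0,t_0}^2\lesssim t^{-4}\cdot t^{-d}\cdot t^{2d-2m}.$$
Apply Lemma A.1 with $f=\chi_0w_j$, sum over $j$, and use (E.1). This gives
$$|g(u_i^2(1-v_i^2))|\lesssim t^{d/2-m-2}.\tag{E.3}$$

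Since $m>2d+2$, the error terms in (E.2) and (E.3) are $O(t^{2d-2m})$. We can therefore fix $\Lambda$ so that $g(f_i^2)\ge\|f_i\|_H^2$ for all $i$.

By disjointness, $g(f^2)\ge\|f\|_H^2\ge|[f]|^2$ on the span of the $f_i$. The map $f\mapsto[f]$ is injective there, since $[f]=0$ forces $g(f^2)=0$. Thus $S(g)$ has at least $r\gtrsim N$ eigenvalues that are at least $2$.

Finally, give the positive definite matrices the Riemannian metric $\|S^{-1/2}\,dS\,S^{-1/2}\|_F$. The distance from $I$ to $S$ is $\|\log S\|_F$ (Nesterov and Todd, 2002), so the distance from $S(0)$ to $S(g)$ is at least $\sqrt r\log2$. By (N1), a short step has length at most $\int_0^1\frac{du}{2-u}=\log2$. At least $\sqrt r\gtrsim\sqrt N$ steps are needed. $\square$

## F Proof of Corollary 4.7

Let $\hat g=\hat\gamma/\lambda_1$. Complementarity gives $\hat{\mathbf X}S(\hat g)=0$, so $\operatorname{rank}\hat{\mathbf X}\le\dim\ker S(\hat g)$.

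Since $P(\hat\gamma)\le P(0)$, the argument for (C.1) gives $M(\hat g)\lesssim1/\lambda_1$. Under Assumption 3.2, (E.1) also gives $E(\hat g)\lesssim1$. Both rank bounds now follow from Theorem 4.1.

The matrix $\hat{\mathbf X}-\lambda_1S(\hat g)$ has exactly $n-\dim\ker S(\hat g)$ negative eigenvalues. They stay negative under small perturbations, which proves the last claim. $\square$
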